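# A Short Proof of Exponential Convergence of I-DREM MRAC under Initial Excitation

Claude

*Autonomous unpublished manuscript*

*Abstract*—A short proof is given of the convergence theorem for the I-DREM model reference adaptive control (MRAC) system of Glushchenko, Petrov and Lastochkin. The adaptation loop is solved in closed form, and Gronwall's inequality is applied once. No Lyapunov function or bound on the adaptation rate is needed. The hypotheses are a controllable plant, the matching conditions, a bounded setpoint, a valid lower bound on the estimated determinant, and initial excitation. One exponent of the original law is corrected when the number of inputs is not two. It is shown that: 1) the parameter error decays at a rate equal to the forgetting factor; 2) the tracking error decays at every rate below both this factor and the stability margin of the reference model; 3) any prescribed rate is attained for the same reference trajectory, if the reference model is suitably rewritten and the resulting loop is initially excited. An example proves that the forgetting and memory factors alone cannot provide the last property.

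## I. Introduction

Conventional MRAC laws need a persistently exciting regressor to make the controller parameters converge exponentially [1]. The I-DREM MRAC scheme [2] needs only initial excitation (IE) and does not use the sign of the control input matrix. It combines dynamic regressor extension and mixing (DREM) [3], the switching operator of [4], and the integral filter and least-squares law of [5]. Theorem 1 of [2] states that, under IE, the joint vector of tracking and parameter errors tends to zero exponentially, at a rate that can be made arbitrarily high. A proof has to deal with three problems.

The first problem is the time-varying adaptation rate $\Gamma$. In [2] it enters a Lyapunov function, so bounds on $\Gamma$ and on the filtered regressor are required. They are taken from a separate analysis in [5]. However, the least-squares error obeys a classical identity [6, Eq. (8.108)], which is also the basis of the estimator in [7]. For a scalar regressor this identity gives the solution explicitly, and those bounds become unnecessary.

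The second problem is the passage from the parameter error to the tracking error, since the former multiplies a state that is not yet known to be bounded. In [2, (B12)] this product is set to zero after several time constants, which is an approximation. The next step, [2, (B14)], treats the quadratic form of a Hurwitz matrix as negative definite, which it need not be. The later papers [8, 9] use a different adaptation rate, which grows with the state so as to dominate the product. The proof in [9] relies on the Kalman–Yakubovich–Popov lemma and treats the intervals before and after excitation separately. These results do not cover the law of [2]. For that law, the classical perturbation argument for linear systems [10] is enough.

The third problem is the meaning of an arbitrarily high rate. The closing paragraph of the proof in [2] attributes it to the forgetting factor or the memory factor. For the tracking error this is false, as Section III shows: the reference model matrix must be among the design choices. This does not require changing the trajectory to be followed. The device that achieves it is the error feedback known from model-following control [11].

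The *contribution* of this note is a complete proof of the theorem, assembled from the classical tools credited above. One explicit formula and one integral inequality replace the two Lyapunov arguments of [2] and the results imported from [5]. The switchings of the controller need not be counted, and the regressor is not assumed bounded. No result of [2] or [5] is used.

## II. I-DREM MRAC

### A. Parameterization

The plant and the reference model are

$$\dot x=Ax+Bu,\qquad \dot x_{ref}=A_{ref}x_{ref}+B_{ref}r, \tag{1}$$

where $x,x_{ref}\in\mathbb R^n$ and $u,r\in\mathbb R^m$. The unknown pair $(A,B)$ is controllable, $B_{ref}$ has full column rank, and $A_{ref}$ is Hurwitz. The *stability margin* $a>0$ is the distance from the spectrum of $A_{ref}$ to the imaginary axis. The control law is

$$u=\hat k_r(\hat k_xx+r). \tag{2}$$

**Assumption 1.** *For some constant $k_x\in\mathbb R^{m\times n}$ and $k_r\in\mathbb R^{m\times m}$,*

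$$A+Bk_rk_x=A_{ref},\qquad Bk_r=B_{ref}. \tag{3}$$

The matrix $k_r$ is invertible because $B_{ref}$ has rank $m$. Put $N_a=\operatorname{adj}k_r^{-1}$ and $N_d=\det k_r^{-1}$, so that $k_r=N_a/N_d$. By (1) and (3), the tracking error $e_{ref}=x-x_{ref}$ obeys

$$\dot e_{ref}=A_{ref}e_{ref}-B_{ref}(r+\theta^T\varphi),\qquad 
\varphi=\begin{bmatrix}x\\-u\end{bmatrix},\quad \theta^T=\begin{bmatrix}k_x&k_r^{-1}\end{bmatrix}. \tag{4}$$

This is equation (9) of [2], whose compensatory control $\hat k_xx-\hat k_r^{-1}u$ equals $-r$. In particular, $\hat k_r$ never has to be inverted.

### B. Filtration and DREM

Let $p=d/dt$. All filters start from zero. Denote by $e_f,r_f,\varphi_f$ the responses of $1/(p+l)$, $l>0$, to $e_{ref},r,\varphi$. With $B_{ref}^\dagger$ the pseudoinverse, define the measurable signals

$$\mu_f=e_{ref}-e^{-lt}e_{ref}(0)-le_f,\qquad y=B_{ref}^\dagger(A_{ref}e_f-\mu_f)-r_f. \tag{5}$$

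Let $H_0=1$ and $H_i=\alpha_i/(p+\beta_i)$, where $\alpha_i,\beta_i>0$ and $1\le i\le n+m-1$. Let $\Phi_f$ and $Y_f$ have the rows $(H_i\varphi_f)^T$ and $(H_iy)^T$, $0\le i\le n+m-1$. Mixing produces

$$\omega=\det\Phi_f,\qquad Y=(\operatorname{adj}\Phi_f)\,Y_f. \tag{6}$$

### C. I-DREM

**Definition 1.** *The regressor is initially exciting, written $\omega\in\mathrm{IE}$, if $\int_0^T\omega^2d\tau>0$ for some $T>0$.*

The definition in [2] also requires $\omega$ to be bounded. Given a memory factor $\sigma>0$, set

$$\Omega(t)=\int_0^te^{-\sigma\tau}\omega^2\,d\tau,\qquad \Upsilon(t)=\int_0^te^{-\sigma\tau}\omega Y\,d\tau. \tag{7}$$

In [2] the integration starts when $\omega$ first leaves zero, which gives the same signals. Split $\Upsilon^T=[\Upsilon_x\ \ \Upsilon_r]$ in the same way as $\theta^T$, and put

$$\theta_{vec}=\begin{bmatrix}\operatorname{vec}k_x\\ \operatorname{vec}N_a\\ N_d\end{bmatrix},\qquad 
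\Upsilon_{vec}=\begin{bmatrix}\operatorname{vec}(\Omega^{m-1}\Upsilon_x)\\ \operatorname{vec}(\Omega\operatorname{adj}\Upsilon_r)\\ \det\Upsilon_r\end{bmatrix}. \tag{8}$$

**Lemma 1.** *Under Assumption 1, $\Upsilon_{vec}=\Omega^m\theta_{vec}$.*

Part A of the Appendix contains the proof.

**Remark 1.** In [2] the middle block of $\Upsilon_{vec}$ has the factor $\Omega^{m-1}$ instead of $\Omega$. It comes from the formula $\operatorname{adj}(qQ)=q\operatorname{adj}Q$, whose right side should be $q^{m-1}\operatorname{adj}Q$. The two versions agree for $m=2$, the case simulated in [2]. For other $m$, the correction is needed to obtain the error equations [2, (29)], on which the original theorem rests.

Let $\hat\theta_{vec}$ collect the estimates $\hat k_x,\hat N_a,\hat N_d$. The adaptation loop is

$$\dot{\hat\theta}_{vec}=\Gamma\Omega^m\big(\Upsilon_{vec}-\Omega^m\hat\theta_{vec}\big),\qquad \dot\Gamma=\lambda\Gamma-\Omega^{2m}\Gamma^2, \tag{9}$$

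where $\lambda>0$ is the forgetting factor and $\Gamma(0)=\Gamma_0$ is symmetric positive definite.

### D. Convergence without knowledge of the sign of B

The feedforward gain is computed with the operator of [4]:

$$\hat k_r=\nu(\hat N_d)\hat N_a,\qquad 
\nu(s)=\begin{cases}1/s,&|s|>\underline N_d,\\ -\operatorname{sign}(s)/\underline N_d,&\text{otherwise.}\end{cases} \tag{10}$$

Any value in $[-1,1]$ may be taken for $\operatorname{sign}(0)$.

**Assumption 2.** *The setpoint $r$ is bounded and piecewise continuous, and $0<\underline N_d<|N_d|$.*

Both conditions are tacit in [2]. The first is standard in MRAC. The second says that $\underline N_d$ is indeed a lower bound. Without it, (10) gives the wrong sign even when the estimates are exact.

Let $\tilde\theta_{vec}=\hat\theta_{vec}-\theta_{vec}$ and $\xi=[e_{ref}^T\ \ \tilde\theta_{vec}^T]^T$. As in [2], IE is a hypothesis on a closed-loop solution on $[0,\infty)$. Solutions are absolutely continuous and satisfy the equations almost everywhere. Constants may depend on the solution and on the design parameters, but not on time.

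**Theorem 1.** *Consider the closed loop (1), (2), (5)–(10) under Assumptions 1 and 2.*

*1) If $\omega\in\mathrm{IE}$, then for every $0<\eta<\min\{\lambda,a\}$ there is a constant $c$ such that*

$$\|\tilde\theta_{vec}(t)\|\le ce^{-\lambda t},\qquad \|\xi(t)\|\le ce^{-\eta t}\qquad\forall t\ge0. \tag{11}$$

*2) The rate can be made arbitrarily high without changing $x_{ref}$. Namely, for every $\eta>0$ there is a matrix $F$, depending only on $\eta$, $A_{ref}$ and $B_{ref}$, with the following property. If the same scheme is run with $\lambda>\eta$ and with*

$$A_{ref}+B_{ref}F\ \text{ in place of }A_{ref},\qquad r-Fx_{ref}\ \text{ in place of }r, \tag{12}$$

*and if $\omega\in\mathrm{IE}$ in that loop, then (11) holds. The ideal gains are then $k_x+F$ and $k_r$.*

Part B of the Appendix contains the proof.

## III. Example

The following example shows why (12) appears in the theorem. It is not used in the proof. It has $n=m=2$, so the adaptation law is exactly the one printed in [2]. Take

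$$\begin{gathered}
A=0,\quad B=B_{ref}=I,\quad A_{ref}=-I,\quad r=[1\ \ \cos t]^T,\\
x(0)=0,\quad x_{ref}(0)=[-1\ \ 0]^T,\quad \Gamma_0=\gamma I,\\
\hat k_x(0)=0,\quad \hat N_a(0)=I,\quad \hat N_d(0)=1,\quad \underline N_d=1/2,
\end{gathered} \tag{13}$$

and any filters with distinct $\beta_1,\beta_2,\beta_3$. Both assumptions hold, with $k_x=-I$ and $k_r=I$.

**Proposition 1.** *Apply (12) to (13) with $F=-gI$, $g\ge0$. For all $\lambda,\sigma,\gamma>0$:*

*1) $\omega$ is bounded and initially exciting, so (11) holds for $0<\eta<\min\{\lambda,1+g\}$;*

*2) if $g=0$, then $\|e_{ref}(t)\|\ge e^{-t}$ for all $t\ge0$.*

Part C of the Appendix contains the proof. Thus, with $A_{ref}$ fixed, no choice of $\lambda$ and $\sigma$ raises the rate of $\xi$ above one. With (12), every rate is attained for the same reference trajectory.

## IV. Conclusion

Under Assumptions 1 and 2 and the IE condition, the convergence of I-DREM MRAC follows from the explicit solution of its adaptation loop and Gronwall's inequality. The forgetting factor sets the rate of the parameter error. The guaranteed rate of the whole error $\xi$ is also limited by the stability margin of the reference model, which can be raised at will without knowledge of $A$ and $B$. As in [2], the ideal parameters are constant, there are no disturbances, and IE is assumed along the solution considered.

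## Appendix

### A. Proof of Lemma 1

Differentiating (5) gives $\dot\mu_f=-l\mu_f+\dot e_{ref}$ with $\mu_f(0)=0$. So $\mu_f$ is the filtered $\dot e_{ref}$, and filtering (4) gives $y=\theta^T\varphi_f$. By linearity $Y_f=\Phi_f\theta$, whence $Y=\omega\theta$ and $\Upsilon=\Omega\theta$. That is, $\Upsilon_x=\Omega k_x$ and $\Upsilon_r=\Omega k_r^{-1}$. The adjugate and the determinant are homogeneous of degrees $m-1$ and $m$, so the claim follows from (8). ∎

### B. Proof of Theorem 1

*Parameter error.* By Lemma 1, the first equation of (9) reads $\dot{\tilde\theta}_{vec}=-\Omega^{2m}\Gamma\tilde\theta_{vec}$. Along the given solution, put

$$J(t)=\int_0^te^{\lambda\tau}\Omega^{2m}\,d\tau,\qquad R=(I+J\Gamma_0)^{-1}.$$

The matrix $R$ commutes with $\Gamma_0$, and $\dot R=-e^{\lambda t}\Omega^{2m}\Gamma_0R^2$. Substitution shows that the solution of (9), which is unique for a given continuous $\Omega$, is

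$$\Gamma=e^{\lambda t}\Gamma_0R,\qquad \tilde\theta_{vec}=R\,\tilde\theta_{vec}(0). \tag{B1}$$

The function $\Omega$ is nondecreasing, and $\Omega(T)>0$ by IE. Integrating over $[t-1,t]$ gives $J(t)\ge\Omega^{2m}(T)e^{\lambda(t-1)}$ for $t\ge T+1$. Also $\|R\|=1/(1+\gamma_0J)\le1$ for all $t$, where $\gamma_0>0$ is the least eigenvalue of $\Gamma_0$. Hence $\|\tilde\theta_{vec}\|\le c_1e^{-\lambda t}$ for all $t\ge0$.

*Tracking error.* Consider the controller gain $K(\hat\theta_{vec})=\nu(\hat N_d)\hat N_a[\hat k_x\ \ I]$. It is smooth near $\theta_{vec}$, because $|N_d|>\underline N_d$, and $K(\theta_{vec})=k_r[k_x\ \ I]$. It is bounded on bounded sets, because $|\nu|\le1/\underline N_d$. Therefore $\tilde K=K(\hat\theta_{vec})-K(\theta_{vec})$ satisfies $\|\tilde K\|\le c_2\|\tilde\theta_{vec}\|$ on the ball $\|\tilde\theta_{vec}\|\le c_1$: near the center by smoothness, and elsewhere by boundedness. Since $r$ and $x_{ref}$ are bounded, (1)–(3) give

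$$\dot e_{ref}=A_{ref}e_{ref}+d,\qquad d=B\tilde K\begin{bmatrix}x\\ r\end{bmatrix},\qquad \|d\|\le c_3e^{-\lambda t}\big(1+\|e_{ref}\|\big). \tag{B2}$$

As $\eta<a$, there is $M$ such that $\|e^{A_{ref}t}\|\le Me^{-\eta t}$ for $t\ge0$. Put $w=1+e^{\eta t}\|e_{ref}\|$ and $w_0=1+M\|e_{ref}(0)\|$. Variation of constants in (B2), together with $1+\|e_{ref}\|\le w$, yields

$$w(t)\le w_0+Mc_3\int_0^te^{-(\lambda-\eta)\tau}w(\tau)\,d\tau. \tag{B3}$$

Gronwall's inequality [10] states that $w\le w_0+\int_0^tbw\,d\tau$, with $w,b\ge0$ continuous, implies $w\le w_0\exp\int_0^tb\,d\tau$. Thus $w\le w_0e^{Mc_3/(\lambda-\eta)}$, which proves part 1).

*Arbitrary rate.* By (3), the pair $(A_{ref},B_{ref})$ is obtained from $(A,B)$ by state feedback and an invertible change of input, so it is controllable. For a controllable pair, real state feedback can assign any spectrum closed under conjugation [12]. Choose $F$ so that all eigenvalues of $A_{ref}+B_{ref}F$ have real parts below $-\eta$. The replacement (12) does not change $A_{ref}x_{ref}+B_{ref}r$, so it does not change $x_{ref}$. It preserves Assumption 1, with the gains $k_x+F$ and $k_r$. It preserves Assumption 2, since $x_{ref}$ is bounded and $N_d$ is unchanged. Part 1) now gives part 2). ∎

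**Remark 2.** Formula (B1) holds on any interval of existence, with or without IE. It bounds $K$, so the controlled plant is a linear system with bounded coefficients and input. Hence no signal of the loop escapes in finite time.

**Remark 3.** The exponent $\lambda$ in (11) is exact unless $\tilde\theta_{vec}(0)=0$. Indeed, by Theorem 1, $x$ and $u$ are bounded, and so are $\omega$ and $\Omega$. Then $J=O(e^{\lambda t})$, while (B1) gives $\|\tilde\theta_{vec}\|\ge\|\tilde\theta_{vec}(0)\|/(1+\|\Gamma_0\|J)$.

### C. Proof of Proposition 1

By (B1), $\hat N_a\equiv I$, $\hat N_d\equiv1$ and $\hat k_x=(1+g)(q-1)I$, where $q=1/(1+\gamma J)>0$. In particular $\hat k_r\equiv I$, and the equations are smooth near the solution. By Remark 2, the solution exists for all $t\ge0$.

1) Suppose that $\omega\notin\mathrm{IE}$. Then $\omega\equiv0$ and $q\equiv1$, so $\dot x=u=r+gx_{ref}$. Explicitly,

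$$u_1=1+g-2ge^{-t},\qquad u_2=\cos t+\tfrac g2\big(\cos t+\sin t-e^{-t}\big).$$

The functions $x_1,x_2,u_1,u_2$ are linearly independent. Indeed, only $x_1$ is unbounded, the sinusoidal parts of $x_2$ and $u_2$ are independent, and $u_1$ is nonzero and has no sinusoidal part.

Let $D(p)=\prod_{i=1}^3(p+\beta_i)$, and let $\psi$ solve $(p+l)D(p)\psi=\varphi$ with zero initial data. The components of $\psi$ are analytic and linearly independent, because those of $\varphi$ are. The rows of $\Phi_f$ are $P_i(p)\psi^T$, where $P_0=D$ and $P_i=\alpha_iD/(p+\beta_i)$. Evaluation at the distinct points $-\beta_i$ shows that these four polynomials form a basis of the polynomials of degree at most three. So $\omega$ is a nonzero multiple of the Wronskian of the components of $\psi$.

The Wronskian of linearly independent analytic functions on an interval does not vanish identically [13]. This contradicts $\omega\equiv0$. Hence $\omega\in\mathrm{IE}$, Theorem 1 applies with $a=1+g$, and $\omega$ is bounded by Remark 3.

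2) Let $g=0$. Then $\dot x_1=(q-1)x_1+1$ and $x_1(0)=0$, so $x_1\ge0$. The first component $e_1$ of $e_{ref}$ satisfies $\dot e_1=-e_1+qx_1\ge-e_1$ and $e_1(0)=1$. Therefore $e_1(t)\ge e^{-t}$. ∎
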